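# The existence of ε-solutions without compactness: a degree for maps with compact coefficients and quasiequilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We say that a map between Banach spaces has compact coefficients if $f(x)=L(x)x+b(x)$, where $x\mapsto(L(x),b(x))$ is continuous with relatively compact range, the operators being measured in the operator norm. The operators $L(x)$ need not be Fredholm, contractive or monotone. We extend the mod 2 Leray–Schauder degree to all such maps on bounded open sets. A nonzero degree gives ε-zeros for every ε > 0, although exact zeros may not exist. Consequently, every such self-map of a bounded closed convex set with nonempty interior has ε-fixed points. Quasiequilibrium problems on a Hilbert ball have ε-solutions if the scalarized objective and finitely many moving constraints have subgradients of this form and a uniform Slater condition holds. For self-maps of the unit ball built from $d$ affine maps, ε-fixed points lie in a Krylov subspace whose dimension is bounded in terms of $d$, ε and the size of the data only.

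*Keywords:* Quasiequilibrium problems, ε-solutions, topological degree, approximate fixed points, semi-Fredholm operators, quasivariational inequalities.

## 1. Introduction and preliminaries

Quasiequilibrium problems are equilibrium problems in the sense of Blum and Oettli [6] whose feasible set moves with the unknown. Hai and Khanh [12] began the existence theory of their ε-solutions, on the grounds that a reasonable problem may have no exact solution. Their conditions, however, rest on a compact set and on an exact fixed point theorem. If the constraint sets lie in that compact set and the hypotheses of [12, Theorem 2.1] hold for every ε > 0, then the ε-solution sets are nested, nonempty and compact, and an exact solution exists as well. This leaves open the question behind [12]: which problems have ε-solutions for every ε > 0 even though exact solutions can fail to exist?

Castellani and Giuli [8] exhibited this behavior in a compact setting, where it comes from a constraint map whose fixed point set is not closed. In infinite dimensions there is a more basic obstacle, the lack of norm compactness. The usual remedy is a form of pseudomonotonicity, see e.g. [5]. This again produces exact solutions, so it excludes the unsolvable affine variational inequalities on a Hilbert ball found by Frasca and Villani [11]. Some hypothesis is certainly needed, since every noncompact closed convex subset of a Banach space has a Lipschitz self-map with $\inf\|x-f(x)\|>0$ [4,19]. General positive results are available when the error is measured in the weak topology [2].

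We show that, for errors measured in norm, it is enough to have compactness of the *coefficients* in a representation $f(x)=L(x)x+b(x)$. The main result is a degree for all such maps, in arbitrary Banach spaces.

The closest earlier work is the degree for quasilinear Fredholm maps of Shnirelman [20] and of Fitzpatrick and Pejsachowicz [10]; see also [3,7,21]. There the operators $L(x)$ must be Fredholm of index zero. Even in Example 1.1 below, the natural homotopy passes through a non-Fredholm operator and changes index. We remove the Fredholm assumption altogether, at the unavoidable price of obtaining approximate zeros. The reduction to a finite-dimensional manifold in our proof is the standard one of those theories. The new ingredient is a general position statement, Lemma 2.1, which allows us to discard all zeros whose linear part is not Fredholm of index zero. In finite dimensions, Anagnostides, Panageas and Yan [1] recently solved affine variational inequalities on one Euclidean ball in polynomial time, by bisection on the multiplier. Theorem 2.6 below gives a different, dimension-free kind of information, for a larger class of problems.

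The definitions, two examples and the tools occupy the remainder of this section. Section 2 contains the degree and the existence theorems, and Section 3 contains applications.

In what follows $X$ and $Y$ are real Banach spaces, $H$ is a real Hilbert space, and $B_R$ is the closed ball of radius $R$ about the origin. Let $\mathrm{Aff}(X,Y)$ be the Banach space of continuous affine maps $Gx=G'x+G(0)$, normed by $\|G\|=\|G'\|+\|G(0)\|$. Thus $\|Gx\|\le R\|G\|$ on $B_R$ when $R\ge1$.

**Definition 1.1.** A *coefficient map* is a continuous map $\alpha$ from a metric space into $\mathrm{Aff}(X,Y)$ with relatively compact range.

(a) A map $f:D\to Y$, with $D\subseteq X$, has *compact coefficients* if $f(x)=\alpha(x)x$ for some coefficient map $\alpha$ on $D$. A homotopy has compact coefficients if it has the form $\alpha(x,t)x$ for a coefficient map $\alpha$ on $D\times[0,1]$.

(b) A multifunction $\varphi:D\to2^Y$ has *compact coefficients* if $\varphi(x)=\{Gx\mid G\in\alpha(x)\}$, where $\alpha:D\to2^{\mathrm{Aff}(X,Y)}$ has closed graph, nonempty convex values and relatively compact range. Such an $\alpha$ is upper semicontinuous.

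The class in (a) contains all continuous affine maps and all continuous maps with relatively compact range. It is stable under sums, compositions and multiplication by bounded continuous real functions. A typical member is
$$f(x)=a_1(x)G_1x+\dots+a_d(x)G_dx, \tag{1}$$
with arbitrary $G_j\in\mathrm{Aff}(X,Y)$ and arbitrary bounded continuous real functions $a_j$. Kakutani's fixed point free self-map $x\mapsto(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ of the unit ball of $\ell_2$ [15] is of this form.

Now let $B=B_R\subseteq H$, let $W$ be a set, and let $C\subseteq Y$ be a closed convex cone with $\operatorname{int}C\ne\emptyset$ and $C\neq Y$. Let $K:B\to2^B$, $T:B\to2^W$ and $F:W\times B\times B\to2^Y$ have nonempty values. We consider the strongest of the four problems of [12], called (QEP4) there:

(QEP) Find $\bar x\in K(\bar x)$ and $\bar w\in T(\bar x)$ such that $F(\bar w,y,\bar x)\subseteq Y\setminus-\operatorname{int}C$ for all $y\in K(\bar x)$.

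**Definition 1.2.** A point $\bar x\in K(\bar x)$ is an *ε-solution* of (QEP) if there is $\bar w\in T(\bar x)$ such that
$$d(z,Y\setminus-\operatorname{int}C)<\varepsilon\quad\text{for all } y\in K(\bar x),\ z\in F(\bar w,y,\bar x).$$

This is type 3 in the terminology of [12]. Such a point is an ε-solution of all three types for all four problems considered there.

The first example, in the spirit of [11], shows that exact solutions cannot be expected.

**Example 1.1.** In $\ell_2$ let $Se_k=\frac{k}{k+1}e_{k+1}$ and $T(x)=-Sx-\frac12e_1$. Suppose $x\in B_1$ satisfies $\langle T(x),y-x\rangle\ge0$ for all $y\in B_1$. Then $\nu x=Sx+\frac12e_1$ for some $\nu\ge0$ with $\nu(1-\|x\|)=0$. This forces $\nu>0$, $\|x\|=1$ and $x_k=1/(2k\nu^k)$. But $x\in\ell_2$ requires $\nu\ge1$, and then $\|x\|^2\le\pi^2/24<1$. So there is no solution.

The operator $\nu I-S$ is invertible for $\nu>1$, is not Fredholm for $\nu=1$, and has index $-1$ for $0\le\nu<1$.

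The second example shows that the norm topology matters in Definition 1.1.

**Example 1.2.** On the unit ball of $c_0$ let $f(x)=(1,p(x_1),p(x_2),\dots)$, where $p(s)=(3s-s^3)/2$. This is a self-map. If $\|x-f(x)\|\le3/16$, then $x_k\ge1/2$ for all $k$ by induction, because $p$ increases on $[-1,1]$ and $p(1/2)=11/16$. This is impossible in $c_0$.

Here $f(x)=e_1+L(x)x$, where $L(x)$ is the weighted shift with weights $(3-x_k^2)/2$. The map $L$ is Lipschitz, and its range is relatively compact in the strong operator topology.

We use two classical tools. Let $\Phi_-$ be the set of bounded operators $X\to Y$ whose range has finite codimension. Let $\Phi_0\subseteq\Phi_-$ be the set of Fredholm operators of index zero.

**Theorem 1.1** (see [16, Chapter IV, §5]). *The set $\Phi_-$ is open, and $\Phi_0$ is open and relatively closed in $\Phi_-$. If $L$ is Fredholm, $(x_n)$ is bounded and $(Lx_n)$ converges, then $(x_n)$ has a convergent subsequence.*

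**Theorem 1.2** (the mod 2 Brouwer degree, see [14, Chapter 5]). *Let $N$ be a smooth $n$-manifold without boundary and let $\Theta:N\to\mathbb R^n$ be continuous with compact zero set. Take a relatively compact open neighborhood $O$ of the zero set. Take a smooth $\tilde\Theta$ such that $\sup_{\overline O}|\tilde\Theta-\Theta|<\inf_{\partial O}|\Theta|$ and $0$ is a regular value of $\tilde\Theta|_O$. The parity $\deg_2\Theta$ of the number of zeros of $\tilde\Theta$ in $O$ does not depend on these choices. It is invariant under continuous homotopies $N\times[0,1]\to\mathbb R^n$ with compact zero set.*

## 2. Main results

Call $(f,U)$ *admissible* if $U\subseteq X$ is bounded and open, $f:\overline U\to Y$ has compact coefficients, and $\inf_{\partial U}\|f\|>0$.

**Theorem 2.1.** *To each admissible pair one can assign $\deg(f,U)\in\mathbb Z_2$ so that the following hold.*

(i) *If $G\in\mathrm{Aff}(X,Y)$ is bijective and $G^{-1}(0)\in U$, then $\deg(G,U)=1$.*

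(ii) *If $\deg(f,U)=1$, then $\inf_U\|f\|=0$.*

(iii) *If $U_1,U_2\subseteq U$ are disjoint open sets and $\|f\|$ is bounded away from zero on $\overline U\setminus(U_1\cup U_2)$, then $\deg(f,U)=\deg(f,U_1)+\deg(f,U_2)$.*

(iv) *If a homotopy $h:\overline U\times[0,1]\to Y$ has compact coefficients and $\inf_{\partial U\times[0,1]}\|h\|>0$, then $\deg(h(\cdot,0),U)=\deg(h(\cdot,1),U)$.*

For $R\ge1$ put
$$\mathcal S_R=\Big\{G\in\mathrm{Aff}(X,Y)\ \Big|\ G'\notin\Phi_-,\ \inf_{x\in B_R}\|Gx\|=0\Big\}.$$
This set is closed. The key fact is that compact sets can be pushed off it.

**Lemma 2.1.** *Let $\mathcal G\subseteq\mathrm{Aff}(X,Y)$ be compact, $R\ge1$ and $\delta>0$. There is a continuous map $\rho:\mathcal G\to\mathrm{Aff}(X,Y)\setminus\mathcal S_R$ whose range spans a finite-dimensional space and which satisfies $\|\rho(G)-G\|<\delta$ on $\mathcal G$.*

**Proof.** First apply a Schauder projection that moves points by less than $\delta/2$. It then suffices to treat a compact set $\mathcal G$ in a subspace $V$ of finite dimension $d$, and to move points by at most $\delta/2$. Put
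$$\Sigma=\{G\in\mathcal G\mid G'\notin\Phi_-\},\qquad E_0=\{G(0)\mid G\in V\},\qquad \eta=\frac{3^{-d-1}\delta}{16R}.$$
The set $\Sigma$ is compact, and we may assume it is nonempty.

Cover $\Sigma$ by open subsets $O_1,\dots,O_k$ of $V$ of diameter less than $\eta$, with no point lying in more than $d+1$ of them. We may assume that each $O_j$ contains some $G_j\in\Sigma$. Choose continuous functions $\psi_j\ge0$ on $V$, vanishing outside $O_j$, with $\sum\psi_j\le1$ everywhere and $\sum\psi_j=1$ on $\Sigma$.

Let $E\subseteq Y$ be finite-dimensional. The operator $X\to Y/E$ induced by $G_j'$ is not surjective, so its adjoint is not bounded below. Hence we can choose inductively $\ell_j\in Y^*$ and $y_j\in Y$ with
$$\|\ell_j\|=1,\qquad \ell_j=0\ \text{ on } E_0+\operatorname{span}\{y_1,\dots,y_{j-1}\},\qquad\|\ell_j\circ G_j'\|<\eta,$$
and with $\ell_j(y_j)=1$, $\|y_j\|\le2$. Define
$$u(G)=\sum_j\psi_j(G)y_j,\qquad \rho(G)x=Gx+\tfrac\delta4u(G).$$
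Then $\rho(G)'=G'$, $\|\rho(G)-G\|\le\delta/2$, and the range of $\rho$ is finite-dimensional. It remains to show that $\rho(G)\notin\mathcal S_R$ for $G\in\Sigma$.

Let $j_1>\dots>j_r$ be the indices with $\psi_j(G)>0$, so that $r\le d+1$. Put
$$\theta=\max_i|\ell_{j_i}(u(G))|,\qquad s_0=0,\qquad s_i=\psi_{j_1}(G)+\dots+\psi_{j_i}(G).$$
Since $\ell_{j_i}$ annihilates $y_{j_{i+1}},\dots,y_{j_r}$, we have $\psi_{j_i}(G)\le\theta+2s_{i-1}$, that is, $s_i\le\theta+3s_{i-1}$. Therefore $1=s_r\le3^{d+1}\theta$.

So there is $j$ with $G\in O_j$ and $|\ell_j(u(G))|\ge3^{-d-1}$. For $x\in B_R$ we have $|\ell_j(Gx)|=|\ell_j(G'x)|\le2\eta R$. Hence
$$\|\rho(G)x\|\ge\tfrac\delta4\,3^{-d-1}-2\eta R=\tfrac\delta8\,3^{-d-1}.\qquad\square$$

**Lemma 2.2.** *If $\mathcal G\subseteq\mathrm{Aff}(X,Y)$ is compact and disjoint from $\mathcal S_R$, then the following set is compact:*
$$P(\mathcal G)=\{(x,G)\in B_R\times\mathcal G\mid G'\in\Phi_0,\ Gx=0\}.$$

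**Proof.** Let $(x_n,G_n)\in P(\mathcal G)$. We may assume $G_n\to G\in\mathcal G$, and then $Gx_n\to0$. Since $G\notin\mathcal S_R$, it follows that $G'\in\Phi_-$. By Theorem 1.1, $G'\in\Phi_0$ and a subsequence of $(x_n)$ converges. Its limit $x$ satisfies $(x,G)\in P(\mathcal G)$. $\square$

**Proof of Theorem 2.1.** Fix $R\ge1$ with $U\subseteq B_R$. Call a coefficient map *regular* if its range spans a finite-dimensional space and the closure of its range misses $\mathcal S_R$. A *Fredholm zero* of $\alpha$ is a point $x$ with $\alpha(x)x=0$ and $\alpha(x)'\in\Phi_0$. We use the same terms for homotopies.

*Step 1: counting Fredholm zeros.* Let $\alpha$ be regular on $\overline U$, with no Fredholm zero on $\partial U$, and let $\mathcal G$ be the closure of its range. Call finite-dimensional subspaces $V\subseteq\mathrm{Aff}(X,Y)$ and $E\subseteq Y$ *adapted* if $\mathcal G\subseteq V$ and $G'X+E=Y$ for all $(x,G)\in P(\mathcal G)$. For fixed $E$, the condition $G'X+E=Y$ is open in $G$. So adapted pairs exist by Lemma 2.2. Put
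$$N=\{(x,G)\in U\times V\mid G'\in\Phi_0,\ G'X+E=Y,\ Gx\in E\}.$$

The first two conditions define an open set. On it, the smooth map $(x,G)\mapsto Gx+E\in Y/E$ has a surjective partial derivative in $x$. Since $G'$ has index zero, the kernel of this partial derivative has dimension $\dim E$. By the implicit function theorem, $N$ is a smooth manifold of dimension $\dim E+\dim V$.

Consider the continuous map
$$\Theta:N\to E\times V,\qquad\Theta(x,G)=(Gx,\ G-\alpha(x)).$$
Its zero set is $\{(x,G)\in P(\mathcal G)\mid x\in\overline U,\ G=\alpha(x)\}$, which is compact. Define $n(\alpha,U)=\deg_2\Theta$.

*Step 2: independence of the adapted pair.* Any two adapted pairs lie in a third. So let $V\subseteq V_1$ and $E\subseteq E_1$, and let $N_1,\Theta_1$ correspond to $(V_1,E_1)$. Let $N_1^\circ$ be the open part of $N_1$ on which $G'X+E=Y$. It contains all zeros of $\Theta_1$. The map
$$\Psi:N_1^\circ\to(E_1/E)\times(V_1/V),\qquad\Psi(x,G)=(Gx+E,\ G+V),$$
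is smooth and has zero set $N$. It is a submersion. Indeed, given $e\in E_1$ and $\Gamma\in V_1$, choose $u\in X$ with $G'u+\Gamma x\in e+E$. Then $(u,\Gamma)$ is tangent to $N_1$ and is sent to $(e+E,\Gamma+V)$.

Take a relatively compact open neighborhood $O$ of the zero set of $\Theta_1$ in $N_1^\circ$. Approximate $(x,G)\mapsto\alpha(x)$ uniformly on $\overline O$ by a smooth $V$-valued map $\gamma$. By Sard's theorem there is an arbitrarily small $c\in E\times V$ such that $0$ is a regular value of
$$\tilde\Theta(x,G)=(Gx,\ G-\gamma(x,G))-c$$
regarded as a map $O\cap N\to E\times V$.

On $O$, the map $\tilde\Theta$ equals $\Psi$ modulo $E\times V$. Hence all its zeros in $O$ lie in $N$, and they are also regular zeros of $\tilde\Theta:O\to E_1\times V_1$. The same finite set therefore computes both $\deg_2\Theta$ and $\deg_2\Theta_1$.

The number $n$ has the following properties.

(a) If $n(\alpha,U)=1$, then $\alpha$ has a Fredholm zero in $U$.

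(b) $n$ is additive over disjoint open subsets of $U$ that together contain all Fredholm zeros.

(c) $n$ is invariant under regular homotopies with no Fredholm zero on $\partial U\times[0,1]$.

(d) $n(\alpha,U)=1$ if $\alpha$ is constant and equal to a bijective $G_0$ with $G_0^{-1}(0)\in U$.

Properties (a) and (b) are immediate from Theorem 1.2. For (c), use one pair adapted to the closure of the range of the whole homotopy. The zero set in $N\times[0,1]$ is then compact by Lemma 2.2. In (d), $\Theta$ is smooth and has exactly one zero. Its derivative there is $(u,\Gamma)\mapsto(G_0'u+\Gamma x,\Gamma)$, which is injective and hence bijective onto $E\times V$.

*Step 3: homotopies that are not regular.* Let $\alpha$ be any coefficient map on $\overline U\times[0,1]$ with
$$m:=\inf_{\partial U\times[0,1]}\|\alpha(x,t)x\|>0,$$
and suppose that its ends $\alpha_0,\alpha_1$ are regular. We claim that $n(\alpha_0,U)=n(\alpha_1,U)$.

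Choose $\delta<m/R$, smaller than the distances from the ranges of $\alpha_0$ and $\alpha_1$ to $\mathcal S_R$. These distances are positive because $\mathcal S_R$ is closed. Apply Lemma 2.1 to the closure of the range of $\alpha$. The segment from $\alpha_0$ to $\rho\circ\alpha_0$, the homotopy $\rho\circ\alpha$, and the segment from $\rho\circ\alpha_1$ to $\alpha_1$ are all regular. None of them has a zero on $\partial U$. So the claim follows from (c).

*Step 4: the degree.* For an admissible pair put $\deg(f,U)=n(\beta,U)$, where $\beta$ is any regular coefficient map with
$$\sup_{x\in\overline U}\|\beta(x)x-f(x)\|<\inf_{\partial U}\|f\|.$$
If $f(x)=\alpha(x)x$, then Lemma 2.1 provides such maps $\beta=\rho\circ\alpha$, with the left side as small as we wish. Step 3, applied to the segment between two choices of $\beta$, shows that the value does not depend on $\beta$. It does not depend on $R$ either, since a map that is regular for a larger $R$ is regular for a smaller one.

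Properties (i), (ii), (iii) and (iv) now follow from (d), (a), (b) and (c), respectively, on taking $\beta=\rho\circ\alpha$ with $\delta$ small. $\square$

**Remark 2.1.**

(a) On maps $I-k$ with $k$ compact, this is the Leray–Schauder degree [18] modulo 2. Indeed, we may assume that $k$ has values in a finite-dimensional space $X_0$, and take $V=\mathbb RI+X_0$ and $E=\{0\}$. Then $\Theta$ becomes $(x,c)\mapsto(c-1,\ k(x)-cx)$ for $x\in U\cap X_0$ and $c\ne0$.

(b) No integer-valued extension of the Leray–Schauder degree can satisfy (iv). In $\ell_2$, the identity and a reflection in a hyperplane are joined by a path of isomorphisms [17], and their degrees are $1$ and $-1$.

(c) In (ii) we obtain $x_n\in U$ with $\alpha(x_n)\to G$ and $Gx_n\to0$. If $G'$ is Fredholm, then $f$ has an exact zero by Theorem 1.1. So exact solvability can be lost only at a non-Fredholm limit of the coefficients.

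The proof gives more than (ii) and (iv). The approximate zeros can be found in a compact set fixed in advance.

**Theorem 2.2.** *Let $\mathcal G\subseteq\mathrm{Aff}(X,Y)$ be compact, let $G_0\in\mathcal G$ be bijective, and let $R\ge1$ and $\varepsilon>0$. There is a compact set $Z\subseteq X$ with the following property. Let $U\subseteq B_R$ be any open set containing $G_0^{-1}(0)$, and let $\alpha:\overline U\times[0,1]\to\mathcal G$ be any continuous map with $\alpha(\cdot,0)\equiv G_0$. Then there are $x\in Z\cap\overline U$ and $t\in[0,1]$ such that*
$$\|\alpha(x,t)x\|<\varepsilon,\qquad\text{and}\quad t=1\ \text{ or }\ x\in\partial U.$$

**Proof.** Take $\delta<\varepsilon/R$ so small that every affine map within $\delta$ of $G_0$ is bijective, and take $\rho$ from Lemma 2.1. Let $\mathcal G_1$ be the union of $\rho(\mathcal G)$ and the segment from $G_0$ to $\rho(G_0)$. It is compact and misses $\mathcal S_R$. Let $Z$ be the projection of $P(\mathcal G_1)$ to $X$, which is compact by Lemma 2.2.

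Given $U$ and $\alpha$, define a regular homotopy by
$$\beta(x,t)=\begin{cases}(1+t)\rho(G_0)-tG_0,&-1\le t\le0,\\ \rho(\alpha(x,t)),&0\le t\le1.\end{cases}$$
By (a), (c) and (d) above, $\beta$ has a Fredholm zero $(x,t)$ with $t=1$ or $x\in\partial U$. Then $x\in Z$ and $\|\alpha(x,\max\{t,0\})x\|\le R\delta<\varepsilon$. $\square$

Next we pass to multifunctions, using the approximation method of Cellina [9].

**Theorem 2.3.** *Let $U\subseteq X$ be a bounded open neighborhood of $0$ and let $\varphi:\overline U\to2^X$ have compact coefficients. For every $\varepsilon>0$ there are $x\in\overline U$, $v\in\varphi(x)$ and $t\in[0,1]$ such that*
$$\|(1-t)x+tv\|<\varepsilon,\qquad\text{and}\quad t=1\ \text{ or }\ x\in\partial U. \tag{2}$$

**Proof.** Let $\alpha$ be as in Definition 1.1(b). Let $\mathcal G$ be the closed convex hull of $I$ and the range of $\alpha$, which is compact. Put $M=\max_{\mathcal G}\|G\|$, let $U\subseteq B_R$ with $R\ge1$, and fix $\delta>0$.

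For each $x\in\overline U$ choose $r_x\in(0,\delta)$ such that $\alpha$ maps the open $r_x$-ball about $x$ into the open $\delta$-neighborhood of $\alpha(x)$. If $x\in U$, require also that this ball miss $\partial U$. Take a locally finite partition of unity $(\psi_i)$ on $\overline U$, with $\psi_i$ supported in the open ball of radius $r_{x_i}/2$ about some $x_i$. Choose $G_i\in\alpha(x_i)$ and put $\beta=\sum\psi_iG_i$.

Given $x$, let $x'$ be a point $x_i$ for which $r_{x_i}$ is largest among the indices with $\psi_i(x)>0$. The other such points $x_j$ lie within $r_{x'}$ of $x'$. By convexity, $\|\beta(x)-G\|<\delta$ for some $G\in\alpha(x')$. Moreover $\|x-x'\|<\delta$, and $x'\in\partial U$ whenever $x\in\partial U$.

Apply Theorem 2.2, with tolerance $\delta$, to $(1-t)I+t\beta(x)$. For the resulting $(x,t)$ and the associated $x',G$ we get
$$\|(1-t)x'+tGx'\|<(1+M+R)\delta.$$
Since $\delta$ is arbitrary, (2) follows. $\square$

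We can now prove an approximate version of the theorems of Schauder and Kakutani. Part (b) is a counterpart of the fixed point theorem on which [12] is based, with affine maps in place of constant ones.

**Theorem 2.4.** *Let $A\subseteq X$ be bounded, closed and convex with nonempty interior, and let $\varphi:A\to2^X$. Then $\inf_{x\in A}d(x,\varphi(x))=0$ under either of the following assumptions.*

(a) *$\varphi$ has compact coefficients and $\varphi(x)\subseteq A$ for $x\in\partial A$.*

(b) *The values of $\varphi$ are convex subsets of $A$, and there are $G_1,\dots,G_d\in\mathrm{Aff}(X,X)$ such that the interiors in $A$ of the sets $\{x\in A\mid G_jx\in\varphi(x)\}$ cover $A$.*

**Proof.** (a) After a translation, $B_r\subseteq A\subseteq B_R$ for some $r,R>0$. Apply Theorem 2.3 to $x\mapsto x-\varphi(x)$ on $U=\operatorname{int}A$. We obtain $x$, $t$ and $y\in\varphi(x)$ with $\|x-ty\|<\varepsilon$. If $t=1$ we are done.

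Otherwise $x\in\partial A$ and $y\in A$. The open ball of radius $(1-t)r$ about $ty$ lies in $\operatorname{int}A$, so $(1-t)r<\varepsilon$. Thus $\|x-y\|<\varepsilon(1+R/r)$.

(b) A partition of unity subordinate to the cover gives a selection of $\varphi$ of the form (1). Apply (a) to this selection. $\square$

We turn to (QEP). No monotonicity or weak continuity is assumed, and the sets $K(x)$ need not be norm compact.

**Theorem 2.5.** *For problem* (QEP) *let $\varphi_0,\dots,\varphi_m:B\to2^H$ have compact coefficients, where $m\ge1$, and assume that*

(i) *there is $\xi\in Y^*$, of norm one and nonnegative on $C$, such that for each $x\in B$ and $v\in\varphi_0(x)$ some $w\in T(x)$ satisfies*
$$\xi(z)\ge\langle v,y-x\rangle\quad\text{for all }y\in K(x),\ z\in F(w,y,x);$$

(ii) *$K(x)=\{y\in B\mid g_i(x,y)\le0,\ i=1,\dots,m\}$, where each function $x\mapsto g_i(x,x)$ is continuous and*
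$$g_i(x,y)\ge g_i(x,x)+\langle v,y-x\rangle\quad\text{for all }x,y\in B,\ v\in\varphi_i(x);$$

(iii) *there is $\sigma>0$ such that for each $x\in B$ some $y\in B$ satisfies $g_i(x,y)\le-\sigma$ for all $i$.*

*Then* (QEP) *has an ε-solution for every $\varepsilon>0$.*

**Proof.** Let $0<\varepsilon\le1$. We shall find $x\in K(x)$ and $v_0\in\varphi_0(x)$ such that
$$\langle v_0,y-x\rangle\ge-\varepsilon\quad\text{for all }y\in K(x). \tag{3}$$
Let $M$ bound the norms of the values of $\varphi_0$, and put
$$\kappa=\frac{4RM+2}{\sigma},\qquad\eta=\min\Big\{\frac\sigma2,\frac{\varepsilon}{2m\kappa}\Big\},\qquad\mu_i(x)=\kappa\min\Big\{1,\Big(1+\frac{g_i(x,x)}\eta\Big)_+\Big\}.$$
The multifunction $\varphi=\varphi_0+\sum_{i=1}^m\mu_i\varphi_i$ has compact coefficients. Let $M_1$ bound the norms of its values.

Apply Theorem 2.3 on $\operatorname{int}B$ with a tolerance $\delta\le R/2$. We obtain $x$, $t$ and $v=v_0+\sum\mu_i(x)v_i$, with $v_i\in\varphi_i(x)$. Put $e=(1-t)x+tv$, so that $\|e\|<\delta$. Either $t=1$, or $\|x\|=R$ and $(1-t)R\le\delta+tM_1$. In both cases $t\ge t_0:=R/(2R+2M_1)$, and for all $y\in B$
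$$t\langle v,y-x\rangle=\langle e,y-x\rangle+(1-t)\langle x,x-y\rangle\ge-2R\delta.$$
Choose $\delta$ with $2R\delta/t_0\le\varepsilon/2$. By (ii),
$$\langle v_0,y-x\rangle\ge-\frac\varepsilon2+\sum_{i=1}^m\mu_i(x)\big(g_i(x,x)-g_i(x,y)\big)\quad\text{for all }y\in B. \tag{4}$$
Note that $g_i(x,x)>-\eta$ whenever $\mu_i(x)>0$.

Suppose that $g_k(x,x)>0$ for some $k$. Then $\mu_k(x)=\kappa$. Taking $y$ from (iii) in (4) gives
$$2RM\ge-\frac\varepsilon2+\frac{\kappa\sigma}2=2RM+1-\frac\varepsilon2,$$
a contradiction. Hence $x\in K(x)$. For $y\in K(x)$, the right side of (4) is at least $-\varepsilon/2-m\kappa\eta\ge-\varepsilon$. This proves (3).

Finally take $w$ from (i). The half-space $\{\xi\ge0\}$ misses $-\operatorname{int}C$, and the distance from $z$ to it is $\max\{0,-\xi(z)\}$. Hence $x$ is a $2\varepsilon$-solution, and $\varepsilon$ was arbitrary. $\square$

**Remark 2.2.** Consider a scalar problem: find $x\in K(x)$ with $f(x,y)\ge0$ for all $y\in K(x)$, where $f(x,x)=0$. Assumption (i) holds if $\varphi_0(x)$ consists of subgradients of $f(x,\cdot)$ at $x$. Assumption (ii) asks the same of the constraints.

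If (iii) is dropped and the sets $K(x)$ are merely nonempty, apply the proof to $g_i-\varepsilon$. This gives (3) at a point with $g_i(x,x)\le\varepsilon$ for all $i$.

Example 1.1 satisfies all the assumptions, with $m=1$, $g_1\equiv-1$ and $\varphi_1\equiv\{0\}$. So the conclusion cannot be improved to exact solvability.

The last theorem has content even in finite dimensions, where exact solutions exist by Brouwer's theorem. For $G_1,\dots,G_d\in\mathrm{Aff}(X,X)$ define the Krylov subspace
$$\mathcal K_n=\operatorname{span}\{G'_{j_1}\cdots G'_{j_k}G_j(0)\mid0\le k<n,\ \ 1\le j,j_1,\dots,j_k\le d\}.$$
Its dimension is at most $d+d^2+\dots+d^n$.

**Theorem 2.6.** *For all $d\in\mathbb N$ and $M,\varepsilon>0$ there is $n=n(d,M,\varepsilon)$ with the following property. Let $X$ be any Banach space, and let $f:B_1\to X$ be given by* (1), *with $\|G_j\|\le1$ and continuous $a_j:B_1\to[-M,M]$. Then:*

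(a) *there are $x\in B_1\cap\mathcal K_n$ and $t\in[0,1]$ such that $\|(1-t)x+tf(x)\|<\varepsilon$, and $t=1$ or $\|x\|=1$;*

(b) *if $f(B_1)\subseteq B_1$, there is $x\in B_1\cap\mathcal K_n$ with $\|x-f(x)\|<\varepsilon$.*

**Proof.** (a) Suppose that for each $n$ there is a counterexample $(X^n,G^n_j,a^n_j)$. We first form a limit problem, by a standard compactness device.

Let $V$ be the vector space whose basis consists of the nonempty finite words $[\omega]$ in the letters $1,\dots,d$. Let $V_k$ be the span of the words of length at most $k$. Define linear maps $\Lambda_j[\omega]=[j\omega]$ and affine maps $\hat G_jv=\Lambda_jv+[j]$ on $V$. Define linear maps $J_n:V\to X^n$ by
$$J_n[j]=G_j^n(0),\qquad J_n[j\omega]=(G_j^n)'J_n[\omega].$$
Then $J_n\hat G_j=G_j^nJ_n$, and $J_nV_k$ is the $k$-th Krylov subspace in $X^n$.

The seminorms $q_n(v)=\|J_nv\|$ are bounded by the $\ell_1$-norm of the coordinates of $v$. Along a subsequence they therefore converge to a seminorm $q$, uniformly on bounded subsets of each $V_k$. Let $X$ be the completion of $(V/\ker q,\,q)$, with canonical map $\iota:V\to X$. Since $q(\Lambda_jv)\le q(v)$, the maps $\hat G_j$ induce $G_j\in\mathrm{Aff}(X,X)$ with $\|G_j'\|\le1$.

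For $t\in[0,1]$ and $c\in[-M,M]^d$ put
$$G_{t,c}=(1-t)I+t\sum_jc_jG_j,$$
and define $G^n_{t,c}$ and $\hat G_{t,c}$ in the same way. The linear parts of $G_{t,c}$ and $G^n_{t,c}$ have norm at most $M_1=1+dM$. Put $\delta=\min\{1/2,\ \varepsilon/(2+5M_1)\}$. Let $Z\subseteq X$ be the compact set given by Theorem 2.2 for the family $\{G_{t,c}\}$, with $G_0=I$, $R=2$ and tolerance $\delta$.

Choose $k$ and $v_1,\dots,v_s\in V_k$ such that the open $\delta$-balls about the points $\iota v_i$ cover $Z$. Put $v_0=0$, $\theta_0(x)=d(x,Z)$ and $\theta_i(x)=(\delta-\|x-\iota v_i\|)_+$ for $i\ge1$. Then
$$\pi(x)=\frac{\sum_{i=0}^s\theta_i(x)v_i}{\sum_{i=0}^s\theta_i(x)}$$
is a continuous map from $X$ into a compact set $Q\subseteq V_k$, and $\|\iota\pi(x)-x\|<\delta$ on $Z$. Fix $n\ge k$ in the subsequence such that $|q_n-q|<\delta$ on $Q$ and on all the sets $\hat G_{t,c}Q$.

Let $y(x)$ be the radial retraction of $J_n\pi(x)$ onto the unit ball of $X^n$. It lies in the $n$-th Krylov subspace. Put $c(x)=(a^n_j(y(x)))_j$. Apply the property of $Z$ to $\alpha(x,t)=G_{t,c(x)}$ on the open ball of radius $1+2\delta$. We obtain $t$ and $x\in Z$ such that $\|x\|\le1+2\delta$ and $\|G_{t,c(x)}x\|<\delta$, with $t=1$ or $\|x\|=1+2\delta$.

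Write $c=c(x)$, $u=J_n\pi(x)$ and $y=y(x)$. Then $\big|\|u\|-\|x\|\big|<2\delta$. Hence $\|y-u\|<4\delta$, and $\|y\|=1$ unless $t=1$. Also
$$\|G^n_{t,c}u\|<\|G_{t,c}\,\iota\pi(x)\|+\delta<(2+M_1)\delta.$$
Therefore $\|G^n_{t,c}y\|<(2+5M_1)\delta\le\varepsilon$. Since $c_j=a_j^n(y)$, the pair $(y,t)$ satisfies (a) for the $n$-th counterexample, a contradiction.

(b) Apply (a) to $x-f(x)$, with tolerance $\varepsilon/2$ and the additional map $G_{d+1}=I$, which does not enlarge $\mathcal K_n$. We get $\|x-tf(x)\|<\varepsilon/2$, with $t=1$ or $\|x\|=1$. In both cases $1-t<\varepsilon/2$, so $\|x-f(x)\|<\varepsilon$. Take the larger of the values of $n$ needed for (a) and (b). $\square$

**Remark 2.3.** The bound $n$ depends neither on the space nor on a modulus of continuity of the $a_j$. Thus a subspace containing an ε-fixed point is generated by a number of operator-vector products that is independent of the dimension. For general Lipschitz maps, by contrast, the number of evaluations needed is exponential in the dimension [13].

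The proof gives no explicit value of $n$. We also do not know whether Theorem 2.4 holds for convex sets with empty interior.

## 3. Applications

We give three groups of consequences.

### 3.1. Approximate quasivariational inequalities

Let $B=B_1\subseteq H$ and let $H_1,\dots,H_m$ be Hilbert spaces. Consider the moving constraint set
$$K(x)=\{y\in B\mid\|Q_i(x)y-c_i(x)\|\le r_i(x),\ i=1,\dots,m\}$$
and the problem

(QVI$^\varepsilon$) Find $\bar x\in K(\bar x)$ and $v\in T(\bar x)$ such that $\langle v,y-\bar x\rangle\ge-\varepsilon$ for all $y\in K(\bar x)$.

**Corollary 3.1.** *Assume that*

(i) *$T:B\to2^H$ and $c_i:B\to H_i$ have compact coefficients;*

(ii) *$Q_i:B\to L(H,H_i)$ is continuous with relatively compact range, and $r_i:B\to(0,\infty)$ is continuous;*

(iii) *for some $\sigma>0$ and each $x\in B$ there is $y\in B$ with $\|Q_i(x)y-c_i(x)\|^2\le r_i(x)^2-\sigma$ for all $i$.*

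*Then* (QVI$^\varepsilon$) *has a solution for every $\varepsilon>0$.*

*Suppose in addition that $T$ and the $c_i$ are affine and the $Q_i$ are constant, all of norm at most $M$. Then a solution lies in the Krylov subspace $\mathcal K_n$ of the affine maps $T$ and $Q_i^*(Q_i-c_i)$, where $n$ depends only on $m$, $M$, $\sigma$ and $\varepsilon$.*

**Proof.** Put $\varphi_0=T$ and
$$g_i(x,y)=\|Q_i(x)y-c_i(x)\|^2-r_i(x)^2,\qquad\varphi_i(x)=2Q_i(x)^*\big(Q_i(x)x-c_i(x)\big).$$
Assumptions (ii) and (iii) of Theorem 2.5 hold, and (3) is the first assertion.

In the affine case, the map $\varphi$ in the proof of Theorem 2.5 has the form (1) with $d=m+1$. Its coefficients and the tolerance $\delta$ are controlled by $m$, $M$, $\sigma$ and $\varepsilon$. So Theorem 2.6(a) can be used there in place of Theorem 2.3. $\square$

In particular, the centers $c_i$ may be given by bounded linear operators that are neither compact nor small in norm.

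### 3.2. Approximate generalized Nash equilibria

Let $H=H_1\oplus\dots\oplus H_m$. Given the choices $x_{-i}$ of the others, player $i$ minimizes a cost $J_i(y_i,x_{-i})$ over
$$K_i(x_{-i})=\{y_i\in H_i\mid h_i(y_i,x_{-i})\le0\}.$$
The functions $J_i$ and $h_i$ are continuous on $H$, and convex and differentiable in the $i$-th variable.

**Corollary 3.2.** *Assume that there are a ball $B=B_R$ and $\sigma>0$ such that*

(i) *the partial gradients $\nabla_iJ_i$ and $\nabla_ih_i$ have compact coefficients on $B$;*

(ii) *for each $x\in B$, the set $\prod_iK_i(x_{-i})$ lies in $B$ and contains a point $y$ with $h_i(y_i,x_{-i})\le-\sigma$ for all $i$.*

*Then for every $\varepsilon>0$ there is a feasible profile at which no player can lower their cost by more than $\varepsilon$.*

**Proof.** Take $\varphi_0=(\nabla_iJ_i)_i$ and $g_i(x,y)=h_i(y_i,x_{-i})$. Let $\varphi_i$ be $\nabla_ih_i$, regarded as a map into $H$. The proof of Theorem 2.5 gives a feasible $x$ satisfying (3). For $y_i\in K_i(x_{-i})$, the profile $y=(y_i,x_{-i})$ belongs to $K(x)$. By convexity,
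$$J_i(y)-J_i(x)\ge\langle\varphi_0(x),y-x\rangle\ge-\varepsilon.\qquad\square$$

### 3.3. Approximate solvability of equations

Part (a) of the last corollary is an analogue of the Minty–Browder surjectivity theorem with no monotonicity. Part (c) contrasts with the Lipschitz retractions constructed in [4].

**Corollary 3.3.**

(a) *If $f:H\to H$ has compact coefficients on every ball and $\langle f(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $f$ has dense range.*

(b) *Let $J:X\to Y$ be a linear isomorphism. If $f:X\to Y$ has compact coefficients on every ball and $\limsup_{\|x\|\to\infty}\|f(x)\|/\|Jx\|<1$, then $J-f$ has dense range.*

(c) *No retraction of the unit ball of a nonzero Banach space onto its sphere has compact coefficients.*

**Proof.** Fix a point $y$ of the target space. In (a) use the homotopy $(1-t)x+t(f(x)-y)$, and in (b) use $Jx-t(f(x)+y)$. Each is bounded away from zero on a large sphere. By Theorem 2.1(i), (iv) and (ii), $y$ lies in the closure of the range.

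In (c), such a retraction $r$ would have degree 1, by the homotopy $(1-t)x+tr(x)$. Since $\|r\|\equiv1$, this contradicts Theorem 2.1(ii). $\square$

Density cannot be improved to surjectivity in (a). With $S$ as in Example 1.1, the map $f(x)=(\|x\|-1)_+x-Sx$ satisfies the assumptions, and the computation there shows that it omits the value $\frac12e_1$.
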